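# Resolution Limits of 20 Questions Search for a Moving Target with a Repeated Question

Claude

*Autonomous unpublished manuscript*

**Abstract.** A target moves through the $d$-dimensional unit cube with unknown initial location and velocity. An oracle reports, through measurement-dependent noise, whether the target is currently in a region of our choice. Known optimal procedures use a new region at every step. We ask how often the region has to change. If the number of queries is known in advance, it never has to: one region, queried $n$ times, matches the best published second-order achievability bound. If an estimate is required at every time, one region attains the resolutions $\delta_n$ if and only if $\sum_n n^{-2}\log(1/\delta_n)<\infty$. With $\kappa\log n$ non-adaptive changes, the optimal resolution decay rate is exactly $\frac{\kappa}{1+\kappa}\cdot\frac{C}{2d}$, where $C$ is the capacity of the search. With adaptivity, $\log^*n+O(1)$ changes are necessary for any positive rate and sufficient for every rate below $\frac{C}{2d}$.

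**Keywords:** Moving target, measurement-dependent noise, resolution, switching, integral test

## 1. Introduction

In the game of Rényi [2] and Ulam [3], a questioner identifies a secret from unreliable answers to yes/no questions. If the secret is the location of a target, a question is a region of space, such as the area covered by the active sensors of a network. Kaspi, Shayevitz and Javidi [4] let the noise depend on the size of the region and let the target move at an unknown constant velocity. Zhou and Hero [1], [5] studied the resolution achievable with finitely many non-adaptive queries when the target is reflected at the walls of a cube.

The procedures in these works draw a fresh region at every step, so the sensors are reconfigured after each measurement. For a stationary target, many different regions are indispensable, because repeating a question reveals at most one bit. A moving target, however, presents a different point to the same region at each step.

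This suggests the question of this paper: *how often must the question change?* The answer depends on whether the questioner knows when the estimate will be needed.

### 1.1 Main Contributions

We first show that one question suffices when the deadline is known (Theorem 1). Our main results concern searches without a deadline.

- An integral test decides which resolutions one question can attain (Theorem 2). For example, $\exp(-n/\log^{1.01}n)$ is attainable and $\exp(-n/\log n)$ is not.
- We find the exact trade-off between the decay rate of the resolution and the number of non-adaptive changes (Theorem 3).
- Adaptivity reduces the required number of changes from order $\log n$ to $\log^*n+O(1)$, and no further (Theorem 4).

The converses hold for arbitrary measurable regions and arbitrary estimators.

### 1.2 Comparison with Most Related Works

The best published achievability bounds for this model [5], [6] have the form
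$$-2d\log\delta\ge nC+\sqrt{n\mathrm V}\,\Phi^{-1}(\varepsilon)-O(nv_++\log n),$$
where $v_+$ is the maximal speed. They use $n$ independently drawn questions. Theorem 1 obtains this bound from one question and without the term $nv_+$, for priors whose density is subexponential in $n$. We know of no earlier results corresponding to Theorems 2–4.

A fixed region read by a moving target resembles a positioning sequence [7], [8]. In particular, Wang, Hu and Shayevitz [7] showed that a noisy window of a fixed sequence reveals its phase at Shannon capacity. In that setting the reader advances by exactly one symbol per step, and the window length is fixed in advance. In ergodic theory, the block entropy of a partition can outgrow any prescribed sublinear sequence, even in an aperiodic system of zero entropy [11]. Theorem 2 shows that resolution obeys a stricter law.

We borrow several ideas. Dividing a resource among digits with different deadlines, and the resulting sum rule, come from priority encoding transmission [9]. Lemma 3 adapts the sliding-window entropy inequality of [10]. Polynomial bounds on the number of quantized trajectories appear in [4], [5]. The colouring argument in Lemma 2 follows [12].

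## 2. Problem Formulation

### Notation

Logarithms are natural, $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ is the maximum norm. We write $|\mathcal A|$ for Lebesgue measure or cardinality, and $\Phi$ for the standard Gaussian cdf. The iterated logarithm $\log^*n$ is the number of logarithms needed to bring $n$ to at most $1$. The letter $c$ denotes positive constants that depend only on $d$, $v_+$ and the channel, and may change from line to line.

### 2.1 System Model

Fix $d\ge1$ and $v_+\in(0,1/2]$. The *state* $Z=(\mathbf S,\mathbf V)$ consists of the initial location and the velocity. It has a pdf on $\mathcal Z=[0,1]^d\times[-v_+,v_+]^d$. Let $\mu$ be the uniform law on $\mathcal Z$, and let $\phi(x)=\operatorname{dist}(x,2\mathbb Z)$. As in [5], a target with state $z=(\mathbf s,\mathbf v)$ is located at time $t$ at
$$l_t(z)=\big(\phi(s_i+tv_i)\big)_{i\in[d]}.$$
At time $t\ge1$ the questioner chooses a measurable set $\mathcal A_t\subseteq[0,1]^d$. The correct answer is $X_t=\mathbb 1\{l_t(Z)\in\mathcal A_t\}$.

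### 2.2 The Measurement-Dependent Channel

The questioner observes the output $Y_t$ of a memoryless channel $W^{|\mathcal A_t|}$ with input $X_t$ and finite output alphabet $\mathcal Y$. The family $(W^q)_{q\in[0,1]}$ is known. It may be constant in $q$, and it may be noiseless.

### 2.3 Definition of the Fundamental Limit

**Definition 1.** A *procedure* consists of questions $\mathcal A_1,\mathcal A_2,\dots$ and estimators $g_n:\mathcal Y^n\to\mathcal Z$. It is *non-adaptive* if the questions are fixed in advance, and *adaptive* if $\mathcal A_t$ is a function of $Y^{t-1}$. The number of *switches* up to time $n$ is
$$K(n)=|\{t<n:\mathcal A_{t+1}\ne\mathcal A_t\}|.$$
A *single-question* procedure has no switches.

With $(\hat{\mathbf S},\hat{\mathbf V})=g_n(Y^n)$, the error at time $n$ is measured as in [1]:
$$\Delta_n=\max_{0\le t\le n}\|(\hat{\mathbf S}+t\hat{\mathbf V})-(\mathbf S+t\mathbf V)\|.$$
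Thus
$$\tfrac12\|g_n(Y^n)-Z\|\le\Delta_n\le(n+1)\|g_n(Y^n)-Z\|.\tag{1}$$

For a fixed question and a fixed $n$, a sufficiently slow target gives $n$ equal correct answers with high probability. We therefore cannot take the supremum over all pdfs at a fixed $n$, as [1] does. Instead we require one procedure to succeed eventually under every pdf.

**Definition 2.** A procedure *attains* $(\delta_n)$ if, under every pdf of $Z$, almost surely $\Delta_n\le\delta_n$ for all large $n$. For $\kappa\ge0$, let $R^*(\kappa)$ be the supremum of the rates $R$ such that $(e^{-nR})$ is attained by a non-adaptive procedure with $\limsup_n K(n)/\log n\le\kappa$.

By absolute continuity, it is enough to check attainment under $\mu$.

## 3. Main Results and Discussions

### 3.1 Preliminaries

Let $C$ be the maximum over $q$ of the mutual information between a $\mathrm{Bern}(q)$ input and the output of $W^q$. We assume that $C>0$ and that the maximum is achieved, as it is under the continuity assumption of [1]. Fix any maximizer $p\in(0,1)$ and put $W=W^p$. For $(X,Y)\sim\mathrm{Bern}(p)\times W$, define
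$$\imath(x;y)=\log\frac{W(y|x)}{P_Y(y)},\qquad \mathrm V=\operatorname{Var}[\imath(X;Y)].$$

### 3.2 Second-Order Asymptotics with a Deadline

**Theorem 1.** *Fix $\varepsilon\in(0,1)$ and pdfs $f_n$ with $\sup f_n\le e^{o(n)}$. For all large $n$, there is a single-question procedure with $\Pr\{\Delta_n>\delta_n\}\le\varepsilon$ under $f_n$, where*
$$-2d\log\delta_n=nC+\sqrt{n\mathrm V}\,\Phi^{-1}(\varepsilon)-O(\log n).$$

Uniform priors with maximal speeds as small as $e^{-o(n)}$ are included. The proof draws the question from a distribution that does not depend on $f_n$. For measurement-independent noise with $\mathrm V>0$, the channel coding converse [13] shows that the first two terms are optimal under $\mu$, even if the question may change at every step.

### 3.3 An Integral Test

**Theorem 2.** *Let $\delta_n\in(0,1]$ be nonincreasing. A single-question procedure attains $(\delta_n)$ if and only if*
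$$\sum_{n\ge1}\frac{\log(1/\delta_n)}{n^2}<\infty.\tag{2}$$
*If the series diverges, then $\liminf_n\Pr\{\Delta_n\le\delta_n\}=0$ for every single-question procedure and every pdf.*

The test does not involve the dimension, the speed or the channel. To see why it arises, note that a fixed region cannot know when the search began. Information that is due within $n$ steps must therefore be readable from most windows of $n$ steps. Each nat of such information uses a fraction $1/(nC)$ of the cube, and these fractions must have a finite sum.

### 3.4 The Trade-off between Rate and Switches

**Theorem 3.** *For every $\kappa\ge0$,*
$$R^*(\kappa)=\frac{\kappa}{1+\kappa}\cdot\frac{C}{2d}.$$
*The upper bound holds even if we only assume $\liminf_nK(n)/\log n\le\kappa$ and $\Pr\{\Delta_n\le e^{-nR}\}\to1$ under $\mu$.*

For example, switching whenever the elapsed time doubles retains the fraction $1/(1+\log2)\approx0.59$ of the rate $C/(2d)$.

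### 3.5 The Benefit of Adaptivity

**Theorem 4.**

*(i) For every $0<R<C/(2d)$, every $\varepsilon>0$ and every pdf, there is an adaptive procedure with $K(n)\le\log^*n+O(1)$ such that, with probability at least $1-\varepsilon$, $\Delta_n\le e^{-nR}$ for all large $n$.*

*(ii) For every $R>0$, every pdf and every adaptive procedure, $K(n)-\log^*n$ is bounded below almost surely on the event that $\Delta_n\le e^{-nR}$ for all large $n$.*

Once the trajectory is known accurately, one region can store exponentially many future questions, each placed where the target will be at the right time. Part (ii) says that a region cannot serve for longer than that.

## 4. Proofs

### 4.1 Counting Trajectories

For a positive integer $M$, divide $[0,1]^d$ into $M^d$ equal cubes, called *cells*. The *itinerary* of a state over a set of times is the sequence of cells containing its locations. Also divide each of the $2d$ sides of $\mathcal Z$ into $M$ equal parts, and let $Q_M(z)$ be the box containing $z$.

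Let $Z_t$, $t\in\mathbb Z$, consist of the location and the signed velocity at time $t$. In each coordinate, the motion is the shear $(s,v)\mapsto(s+v,v)$ of $(\mathbb R/2\mathbb Z)\times[-v_+,v_+]$, with $(s,v)$ and $(-s,-v)$ identified. Hence $(Z_t)$ is stationary under $\mu$, and each location is uniform on the cube.

Let $\bar\mu$ be the uniform law on $[0,1]^d\times[-1,1]^d$, so that $\mu\le c\bar\mu$. Under $\bar\mu$, the locations are uniform and *pairwise independent*. Indeed, for $t\ne t'$ the map $(s,v)\mapsto(s+tv,s+t'v)$ preserves the uniform law on $(\mathbb R/2\mathbb Z)^2$.

**Lemma 1.** *Let $N\ge2$.*

*(a) The states in a cube of side $\eta$ have at most $N^c(1+\eta M)^{2d}$ itineraries over $[N]$.*

*(b) Off a null set, the value of $Q_M(Z_0)$ leaves at most $N^c$ possibilities for $(Q_M(Z_t))_{|t|\le N}$.*

*Proof.* In the plane of $(s_i,v_i)$, consider the lines $s_i+tv_i=j/M$ with $|t|\le N$ and $j\in\mathbb Z$. At most $L=6N^2(1+\eta M)$ of them meet a square of side $\eta$. They cut it into at most $2L^2+1$ faces of all dimensions. The faces in the $d$ planes determine the itinerary and, off a null set, the signs of the velocities. This proves (a). For (b), take $\eta=1/M$ and note that the partition of the velocities is symmetric under sign changes. ∎

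### 4.2 Layers

All our non-adaptive questions are built from *layers*. A layer is specified by:

- a slab $\mathcal B=[a,a+\lambda)\times[0,1]^{d-1}$ in the cube;
- a window $\mathcal I\subseteq[N]$ of $m$ consecutive times, with $\lambda m\ge12$;
- an integer $M\ge N^{30}$ and an initial uncertainty $\eta>0$.

**The random pattern.** Put $\omega=M^{-1/3}$. The *core* is the union of the cells contained in $[a+\omega,a+\lambda)\times[0,1]^{d-1}$. The rest of the slab is the *margin*, whose volume is between $\omega$ and $2\omega$.

Give the core cells i.i.d. $\mathrm{Bern}(p)$ labels, and include the cells labelled $1$ in the question. If possible, add part of the margin so that the included volume is exactly $p\lambda$; the layer is then *balanced*. The volume of the cells labelled $1$ has variance at most $1/M$. By Chebyshev's inequality, the layer is unbalanced with probability at most $c\omega$.

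A question consists of independent layers on disjoint slabs, together with a fixed fraction $p$ of the remaining volume. If all its layers are balanced, it has size exactly $p$ and its channel is $W$. We analyse the experiment in which the channel is always $W$, and then select a balanced labelling.

**The decoder.** Call an itinerary over $\mathcal I$ *simple* if its cells are distinct. Its score at time $t$ is $\imath(x;Y_t)$ if its cell is a core cell with label $x$, and is $0$ otherwise. Its *score* is the sum of these over $\mathcal I$. Given a cube of side $\eta$ in the state space, the decoder returns a state in that cube whose itinerary has the highest score among the simple ones.

**Regular states.** Fix $\xi\in(0,1/10]$. Let $\mathcal T=\{t\in\mathcal I:l_t(z)\in\mathcal B\}$. The state $z$ is *regular* if:

- (R1) $\min(s_i,1-s_i)>3N/M$ for all $i$;
- (R2) $\phi(kv_i)>4N/M$ for all $i$ and all $k\in[2N^2]$;
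- (R3) the locations $l_t(z)$, $t\in[N]$, lie in distinct cells and avoid the margin;
- (R4) $|\mathcal T|\ge(1-\xi)\lambda m$, and for every $q\ge2$ each residue class modulo $q$ contains at most $\frac23\lambda m$ elements of $\mathcal T$.

By a union bound, (R1)–(R3) fail on a set of $\bar\mu$-measure at most $cN\omega$.

Condition (R4) fails on a set of $\bar\mu$-measure at most $c/(\xi^2\lambda^2m)$. For its first part, use pairwise independence and Chebyshev's inequality. For its second part, classes with $q\ge2/\lambda$ are too small to violate it. For each smaller $q$, the counts in the classes have means at most $\lambda m/2+1\le\frac7{12}\lambda m$, and their variances sum to at most $\lambda m$. So that value of $q$ contributes at most $144/(\lambda m)$.

A *rival* of $z$ is a state $z'$ with a simple itinerary and $3N/M<\|z'-z\|\le\eta$. The layer *fails* if it is unbalanced, if $Z$ is irregular, or if a rival scores at least as much as $Z$. If the layer does not fail, the decoder's error is at most $3N/M$, whichever cube of side $\eta$ containing $Z$ it is given.

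**Lemma 2.** *Let $z$ be regular, and let $\imath_1,\imath_2,\dots$ be i.i.d. copies of $\imath(X;Y)$. Given $Z=z$, for every $\gamma$, the probability that a rival scores at least as much as $z$ is at most*
$$\Pr\Big\{\sum_{j\le|\mathcal T|}\imath_j\le\gamma\Big\}+N^c(1+\eta M)^{2d}e^{-\gamma}+N^ce^{-\lambda m/c}.\tag{3}$$

*Proof.* Condition on the part of the question outside the slab. By (R3), the score of $z$ is distributed as $\sum_{j\le|\mathcal T|}\imath_j$. This accounts for the first term.

Call a rival itinerary *resonant* if, at two or more times, it occupies a cell that $z$ visits at some time in $\mathcal I$.

*Non-resonant rivals.* Condition on the answers in the window and on the labels of the cells visited by $z$. The other labels remain i.i.d., and $\mathbb E\,e^{\imath(X;y)}=1$ for every possible output $y$. Hence $\mathbb E\,e^{\text{score}}\le1/\min(p,1-p)$ for a non-resonant rival. Markov's inequality and Lemma 1(a) give the second term.

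*There are at most $N^c$ resonant itineraries.* Choose the two times and the two cells, in at most $N^4$ ways. At each of these times, $s_i'+tv_i'$ lies in one of $O(N)$ intervals of length $1/M$. Each choice of intervals confines $z'$ to a cube of side $O(N/M)$. Now apply Lemma 1(a).

*A rival cannot accompany $z$ too often.* Call $t$ a *coincidence* if $z$ and $z'$ are in the same cell at time $t$. Choose a coordinate in which $\max(|s'-s|,|v'-v|)>3N/M$, dropping its index. Every coincidence belongs to one of the two sets
$$\mathcal D_\pm=\{t\in[N]:\phi(s'\pm s+t(v'\pm v))\le1/M\}.$$

Suppose both sets have at least two elements. Then $\phi(h(v'-v))\le2/M$ and $\phi(h'(v'+v))\le2/M$ for some $h,h'\in[N]$. This gives $\phi(2hh'v)\le4N/M$, contrary to (R2). So one of the sets has at most one element.

Suppose the other set lies in no residue class modulo any $q\ge2$. Then the positive differences $h$ of its elements have greatest common divisor $1$. Let $u=v'\pm v$, with the sign of that set. For each difference $h$ there is an integer $a_h$ with $|hu-2a_h|\le2/M$. Thus
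$$|a_hh'-a_{h'}h|\le2N/M<1,$$
so all the fractions $a_h/h$ are equal. Their reduced denominator divides every $h$, so their common value is an integer. Since $|u|\le1$, we get $|u|\le2/M$, and hence $\phi(s'\pm s)\le3N/M$. With the minus sign this contradicts the choice of coordinate. With the plus sign it contradicts (R1).

By (R4), $\mathcal T$ therefore contains at most $\frac23\lambda m+1$ coincidences. At least $\lambda m/7$ of its elements are not coincidences.

*Resonant rivals.* Let $D_t$ be the rival's score minus the true score at time $t$. At a coincidence, $D_t=0$. At any other time, the rival's label, if it has one, is independent of the true label and of $Y_t$. Jensen's inequality then gives $\mathbb Ee^{D_t/2}\le1$. If moreover $t\in\mathcal T$, it gives
$$\mathbb Ee^{D_t/2}\le\beta:=\mathbb Ee^{-\imath(X;Y)/2}=\sum_{x,y}\sqrt{P_{XY}(x,y)P_X(x)P_Y(y)}<1,$$
where the last inequality holds because $C>0$.

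Both itineraries are simple, so each time shares a cell with at most two other times. The times can therefore be split into three classes, within each of which the $D_t$ are independent. By Hölder's inequality,
$$\Pr\Big\{\sum_tD_t\ge0\Big\}\le\mathbb Ee^{\sum_tD_t/6}\le\prod_t\big(\mathbb Ee^{D_t/2}\big)^{1/3}\le\beta^{\lambda m/21}.$$
A union bound over the resonant itineraries gives the third term. ∎

Take $\gamma=(1-2\xi)\lambda mC$, and bound the first term of (3) by Chebyshev's inequality. We conclude that if
$$2d\log(1+\eta M)\le(1-3\xi)\lambda mC,\tag{4}$$
then under $\mu$ the layer fails with probability at most
$$c_\xi\big(N^{-9}+\lambda^{-2}m^{-1}\big)+N^ce^{-\lambda m/c_\xi},\tag{5}$$
where $c_\xi$ may also depend on $\xi$.

We will use countable families of layers whose failure probabilities sum to less than one. By the Borel–Cantelli lemma and Fubini's theorem, such a family has a *good labelling*: all layers are balanced, and almost surely only finitely many fail.

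### 4.3 Achievability in Theorems 1–3

**Proof of Theorem 1.** Use one layer with $\lambda=\eta=1$ and $N=m=n$. Condition (R4) holds almost everywhere, with $|\mathcal T|=n$. Put
$$\gamma=nC+\sqrt{n\mathrm V}\,\Phi^{-1}(\varepsilon)-c_1.$$
For a large enough constant $c_1$, the Berry–Esseen theorem bounds the first term of (3) by $\varepsilon-n^{-1/2}$. If $\mathrm V=0$, that term vanishes.

Let $M$ be the largest integer for which the second term is at most $1/n$. Then $2d\log M=\gamma-O(\log n)$, so $\omega$ is exponentially small. The irregular states have exponentially small Lebesgue measure, and hence exponentially small probability under $f_n$.

For large $n$, the layer thus fails with probability at most $\varepsilon$. Some labelling does at least as well as the average, and it must be balanced. By (1), we may take $\delta_n=3n(n+1)/M$. ∎

**Sufficiency in Theorem 2.** By monotonicity, (2) is equivalent to $\sum_k2^{-k}\log(1/\delta_{2^k})<\infty$. For $k\ge k_0$, use a layer with $N=2^k$, window $[N]$, $\eta=1$, $\xi=1/10$ and
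$$M_k=\lceil N^{30}/\delta_{2N}\rceil,\qquad \lambda_k=\frac1{k^2}+\frac{4d\log(1+M_k)}{C\,2^k}.$$
Condition (4) holds, and both the widths $\lambda_k$ and the bounds (5) are summable. For large $k_0$, the slabs therefore fit in the cube and a good labelling exists.

At times $N\le n<2N$, decode layer $k$. If it does not fail, then $\Delta_n\le6N^2/M_k\le\delta_n$. ∎

**Achievability in Theorem 3.** Let $\kappa>0$ and $\theta=e^{1/\kappa}$. Choose
$$0<R<R'<\frac{C}{2d(1+\log\theta)}=\frac{\kappa}{1+\kappa}\cdot\frac C{2d}.$$
Put $\tau_k=(1-1/\theta)\theta^{k/J}$ for $0\le k\le J$, and $\tau_{J+1}=2\tau_J$. Define
$$\lambda_k=\frac{2dR'}{(1-4\xi)C}\cdot\frac{\tau_{k+1}-\tau_k}{\tau_k},\qquad0\le k\le J.$$
The ratios $(\tau_{k+1}-\tau_k)/\tau_k$ sum to $J(\theta^{1/J}-1)+1$, which tends to $1+\log\theta$. Fix $J$ large and $\xi$ small, so that $\lambda_*=1-\sum_k\lambda_k>0$.

Let $T_j=\lfloor\theta^j\rfloor$. For all large $j$, ask one question throughout the epoch $(T_j,T_{j+1}]$. Before these epochs, ask any fixed question of size $p$. Then $K(n)\le\kappa\log n+O(1)$.

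The question of epoch $j$ has $J+2$ layers, all with $N=T_{j+1}$. Write $\epsilon_{j,k}=\exp(-R'(1+\tau_k)\theta^j)$.

- For $0\le k\le J$, layer $(j,k)$ has width $\lambda_k$, window $(T_j,\lfloor(1+\tau_k)\theta^j\rfloor]$, $\eta=2\epsilon_{j,k}$ and $M=\lceil3N/\epsilon_{j,k+1}\rceil$. Unless it fails, it improves an error of $\epsilon_{j,k}$ to $\epsilon_{j,k+1}$.
- A *restart layer* has width $\lambda_*$, the whole epoch as its window, $\eta=1$ and $M=\lceil e^{b\theta^j}\rceil$, where $b>0$ is a small constant. Unless it fails, it gives an error of at most $e^{-b\theta^j/2}$.

All these layers satisfy (4) for large $j$, and each fails with probability $O(\theta^{-j})$. Fix a good labelling. Since $(1+\tau_{J+1})=\theta(1+\tau_0)$, we have $\epsilon_{j,J+1}=\epsilon_{j+1,0}$. So the layers of consecutive epochs can be chained.

Choose $j_0\ge1$ with $b\theta^{j_0-1}/2\ge R'(1+\tau_0)$. At a time $n$ in epoch $j$, first decode the restart layer of epoch $j-1$. This gives an error of at most $\epsilon_{j-j_0,0}$. Then decode in order, starting from $(j-j_0,0)$, all layers whose windows have ended.

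If none of these layers fails, the final error is at most $e^{-R'n}$. Indeed, the error is $\epsilon_{j,k}$ or less, where $k\le J+1$ is the first index not yet decoded in epoch $j$, and $n\le(1+\tau_k)\theta^j$. By (1), the procedure attains $(e^{-nR})$. All its questions have size $p$. For $\kappa=0$, Theorem 2 shows that $R=0$ is attained. ∎

### 4.4 A Sum Rule for a Repeated Question

In this subsection and the next, $Z\sim\mu$ and the procedure is non-adaptive. Since $X_t\sim\mathrm{Bern}(|\mathcal A_t|)$, any $n$ answers carry at most $nC$ nats about $Z$.

Suppose the question is constant on $(T,T+m]$. For $n\le m$, write $Y_{[n]}=(Y_{T+1},\dots,Y_{T+n})$ and
$$a(M,n)=\tfrac1nI\big(Z;Y_{[n]}\mid Q_M(Z_T)\big)\in[0,C].$$

**Lemma 3.** *Let $1\le m_1\le\dots\le m_J\le m$. Let $M_0\le\dots\le M_J$ be powers of two, and put $U_k=Q_{M_k}(Z_T)$. Then*
$$\sum_{k=1}^J\frac{I(U_k;Y_{[m_k]}\mid U_{k-1})}{m_k}+a(M_J,m_J)\le C+c\sum_{k=1}^J\frac{\log(m_k+1)}{m_k}.\tag{6}$$

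*Proof.* By stationarity, take $T=0$. Fix $M$ and put $B_t=Q_M(Z_t)$. The process $(Y_t,B_t)$ is stationary. Hence the increments of
$$H_n=H(Y^n,B_1^n\mid B_0)$$
are nonincreasing. Since $H_0=0$, the ratio $H_n/n$ is nonincreasing too. Lemma 1(b) gives
$$0\le H_n-H(Y^n\mid B_0)\le c\log(n+1).$$
Also $a(M,n)=H(Y^n\mid B_0)/n-H(Y_1\mid X_1)$. Therefore, for $n\le n'$,
$$a(M,n')\le a(M,n)+c\log(n+1)/n.$$
The $k$th summand on the left of (6) equals $a(M_{k-1},m_k)-a(M_k,m_k)$. So the left side is
$$a(M_0,m_1)+\sum_{k<J}\big[a(M_k,m_{k+1})-a(M_k,m_k)\big],$$
and the claim follows. ∎

We also need a form of Fano's inequality. Let $M'\le M$ be powers of two, and suppose that $\Pr\{\Delta_n\le1/M\}\ge\alpha$. By (1) and Lemma 1(b), with probability at least $\alpha$ the box $Q_M(Z_T)$ lies in a list of size $(T+2)^c$ determined by $Y^n$. Given $Q_{M'}(Z_T)$, this box is uniform on $(M/M')^{2d}$ values. Hence
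$$I\big(Q_M(Z_T);Y^n\mid Q_{M'}(Z_T)\big)\ge2d\alpha\log(M/M')-c\log(T+2).\tag{7}$$

### 4.5 Converses in Theorems 2 and 3

**Necessity in Theorem 2.** Suppose that $\Pr\{\Delta_n\le\delta_n\}\ge\alpha>0$ under $\mu$ for all $n\ge2^{k_0}$. Let $M_k$ be the largest power of two not exceeding $1/\delta_{2^k}$. Apply (6) and (7) with $T=0$ and $m_k=2^k$ for $k>k_0$. This gives
$$\sum_{k>k_0}2^{-k}\log(M_k/M_{k-1})<\infty.$$
Summation by parts yields $\sum_k2^{-k}\log M_k<\infty$, which implies (2).

So if (2) fails, $\Pr\{\Delta_n\le\delta_n\}$ tends to zero along a subsequence under $\mu$. By absolute continuity, it does so under every pdf. ∎

**Converse in Theorem 3.** Earlier epochs may have stored information about digits that are not yet due. The proof bounds how fast this reserve can grow.

Assume that $R>0$ and $\Pr\{\Delta_n\le e^{-nR}\}\to1$. Fix $0<\rho<2dR$, and let $M(n)$ be the largest power of two not exceeding $e^{nR}$. By (7), there is an $n_0$ such that, whenever $n_0\le n'\le n\le N$ and $T\le N$,
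$$I\big(Q_{M(n)}(Z_T);Y^n\mid Q_{M(n')}(Z_T)\big)\ge\rho(n-n')-c\log N.\tag{8}$$
In particular, $\rho\le C$. Define the *reserve*
$$\ell(n)=I\big(Z;Y^n\mid Q_{M(n)}(Z_0)\big)\le nC.$$
By Lemma 1(b), replacing $Z_0$ by $Z_T$ changes it by at most $c\log N$. Fix $\zeta\in(0,1)$ and put $\rho'=\rho/(1+\zeta)$ and $\Gamma=(C+\zeta)/\rho'>1$.

*Claim.* Let $N$ be large. Suppose that the question is constant on $(T,T+m]\subseteq(n_0,N]$, and that $\ell(T)\le\rho\tau$ for an integer $\tau\ge N^\zeta$. Then
$$m\le\tau e^\Gamma\qquad\text{and}\qquad\ell(T+m)\le\rho\tau e^{\Gamma-1}.\tag{9}$$

To prove the claim, put $m_0=0$, $m_1=\min(m,\tau)$ and $m_{k+1}=\min(m,\lfloor(1+\zeta)m_k\rfloor)$. Stop when $m_J=m$, so that $J=O(\log N)$. Let $M_k=M(T+m_k)$ and $U_k=Q_{M_k}(Z_T)$, and define
$$w_k=I(U_k;Y_{[m_k]}\mid U_{k-1}),\qquad u_k=I(Z;Y^T\mid U_k,Y_{[m_k]}).$$
The answers are conditionally independent given $Z$. So conditioning on more answers can only reduce the information that $Y^T$ carries about $Z$. By the chain rule,
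$$I(U_k;Y^{T+m_k}\mid U_{k-1})=w_k+I(Z;Y^T\mid U_{k-1},Y_{[m_k]})-u_k\le w_k+u_{k-1}-u_k.$$
Sum these inequalities, and use (8) together with $u_0\le\rho\tau+c\log N$. We obtain
$$w_1+\dots+w_k\ge\rho(m_k-\tau)+u_k-O(\log^2N).\tag{10}$$
The chain rule also gives
$$\ell(T+m)\le m\,a(M_J,m)+u_J+c\log N.\tag{11}$$

If $m\le\tau$, then $J=1$ and $w_1+m\,a(M_1,m)=m\,a(M_0,m)\le mC$. By (10) and (11),
$$\ell(T+m)\le(C-\rho)m+\rho\tau+O(\log^2N)\le(C+\zeta)\tau\le\rho\tau\Gamma.$$
This implies (9), since $\Gamma\le e^{\Gamma-1}$.

If $m>\tau$, then $m_1=\tau$. Summation by parts in (10), with $u_k\ge0$ for $k<J$, gives
$$\sum_{k=1}^J\frac{w_k}{m_k}\ge\frac{u_J}m+\rho\sum_{k=2}^J\frac{m_k-m_{k-1}}{m_k}-o(1)\ge\frac{u_J}m+\rho'\log\frac m\tau-o(1).$$
Here $o(1)$ stands for $O(N^{-\zeta}\log^2N)$. Combining this with (6) and (11) yields
$$\frac{\ell(T+m)}m+\rho'\log\frac m\tau\le C+\zeta=\rho'\Gamma.$$
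Since $\ell\ge0$, we get $m\le\tau e^\Gamma$. Since $\max_{x>0}x(\Gamma-\log x)=e^{\Gamma-1}$, we get the second part of (9). This proves the claim.

Now start at $T=\lceil N^\zeta\rceil$ with $\tau=\lceil CT/\rho\rceil$. Split $(T,N]$ into at most $K(N)+1$ epochs with constant questions. By (9), after each epoch we may replace $\tau$ by $\lceil\tau e^{\Gamma-1}\rceil\le\tau e^{\Gamma-1+\zeta}$. Adding up the epoch lengths gives
$$N=O\big(N^\zeta e^{(\Gamma-1+\zeta)K(N)}\big).$$
If $\liminf_N K(N)/\log N\le\kappa$, it follows that $\kappa(\Gamma-1+\zeta)\ge1-\zeta$. Letting $\zeta\to0$ and $\rho\to2dR$ gives $\kappa\big(\frac C{2dR}-1\big)\ge1$, which is the required bound. ∎

### 4.6 Proof of Theorem 4

We use the following elementary fact. If $b>0$, $T_0$ is large and $T_{i+1}=e^{bT_i}+O(1)$, then $\log^*T_i=i+O(1)$.

**Proof of (i).** For large $\kappa$, Theorem 3 provides a non-adaptive procedure $(\mathcal A_t^\circ,g_n)$ that attains $(e^{-nR})$ with questions of size $p$. We simulate it.

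Put $T_{i+1}=\lfloor e^{RT_i/10}\rfloor$, and ask $\mathcal A_t^\circ$ for $t\le T_0$. At time $T=T_i$, let $N=T_{i+1}$ and $\hat Z=g_T(Y^T)$. For $T<t\le N$, let $\mathcal O_t$ be the closed ball of radius $N^{-5}$ around $l_t(\hat Z)$. Throughout $(T,N]$, ask the single question
$$\bigcup_{T<t\le N}(\mathcal A_t^\circ\cap\mathcal O_t),$$
enlarged outside all the balls so that its size is $p$. This is possible because the balls have total volume $o(1)$. The procedure has $K(n)\le\log^*n+O(1)$.

If $\Delta_T\le e^{-RT}$, then $\|\hat Z-Z\|\le2N^{-10}$, so $l_t(Z)\in\mathcal O_t$ for all $t\in(T,N]$. Suppose also that the true locations up to time $N$ are pairwise more than $2N^{-5}$ apart. Then $l_t(Z)$ lies in no other ball. The correct answers during $(T,N]$ are therefore those of the non-adaptive procedure.

By pairwise independence, the separation fails with $\mu$-probability at most $cN^{-3}$, so almost surely it holds for all large $N$. Choose $T_0$ so that, with probability at least $1-\varepsilon$ under the given pdf, both the separation and the non-adaptive error bound hold at all times from $T_0$ on. Couple the two procedures through the same noise. On this event, by induction on $i$, their answers and estimates agree forever. ∎

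For (ii), we must exclude success even on the exponentially unlikely events determined by a past history. The next lemma does this.

**Lemma 4.** *For every $R>0$, there are $\chi>0$ and $N_0$ such that every single-question procedure satisfies, under $\mu$ and for $N\ge N_0$,*
$$\Pr\{\Delta_n\le e^{-nR}\text{ for all }n\in[\sqrt N,N]\}\le N^{-\chi}.$$

*Proof.* Let $E_0$ be this event; we may assume that $\Pr(E_0)\ge1/N$. Extend $(Z_t,Y_t)$ to a two-sided stationary process, and let $E_j$ be the same event for the process shifted by $j$. Put
$$\pi(h)=\Pr(E_0\cup\dots\cup E_{h-1}),\qquad J=\lceil6(1+\log|\mathcal Y|)/R\rceil.$$
We show that, for large $N$,
$$\pi(2^Jh)\ge2\pi(h)\quad\text{whenever }\sqrt N\le h\le2^{-J}N.\tag{12}$$
Iterating (12) then proves the lemma with $\chi=1/(3J)$.

For $0\le k\le J$, let $n_k=2^kh$, let $M_k$ be the largest power of two not exceeding $e^{Rn_k/2}$, and let $U_k=Q_{M_k}(Z_0)$. For $k\ge1$, define
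$$F_k=\bigcup\{E_j:n_k-n_J\le j<h\}.$$
These events decrease with $k$. Moreover, $\Pr(F_J)=\pi(h)$ and $\Pr(F_1)\le\pi(2^Jh)$.

For an event $F$, put
$$\Psi(F,U,n)=\Pr(F)\,H_F(Y^n\mid U),$$
where $H_F$ is entropy under the conditional law given $F$. This quantity is nondecreasing in $F$, because conditioning on the indicator of a smaller event reduces entropy.

On $F_{k+1}$, both the process and its shift by $n_k$ satisfy $F_k$. Split $Y^{n_{k+1}}$ into two halves. For the second half, replace $U_k$ by $Q_{M_k}(Z_{n_k})$, at a cost of at most $c\log N$ by Lemma 1(b). Stationarity and monotonicity give
$$\Psi(F_{k+1},U_k,n_{k+1})\le2\Psi(F_k,U_k,n_k)+c\Pr(F_1)\log N.\tag{13}$$

On $F_J$, there is some $0\le j<h$ for which $g_{n_{k-1}}(Y_{j+1}^{j+n_{k-1}})$ is within $2/M_k$ of $Z_j$. All these windows lie in $[n_k]$. By Lemma 1(b), $U_k$ then belongs to a list of size $N^c$ determined by $Y^{n_k}$.

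Put $\Lambda_k=2d\log(M_k/M_{k-1})$, so that $\Lambda_k\ge Rn_k/3$ for large $N$. Since $\Pr(F_k)\ge1/N$,
$$H_{F_k}(U_k\mid U_{k-1})\ge\Lambda_k-\log N.$$
Fano's inequality gives
$$H_{F_k}(U_k\mid U_{k-1},Y^{n_k})\le\Big(1-\frac{\pi(h)}{\Pr(F_k)}\Big)\Lambda_k+c\log N.$$
Subtracting and multiplying by $\Pr(F_k)$, we obtain
$$\Psi(F_k,U_{k-1},n_k)-\Psi(F_k,U_k,n_k)\ge\pi(h)Rn_k/3-c\Pr(F_1)\log N.\tag{14}$$

Divide (14) by $n_k$ and sum over $k\in[J]$. By (13), the left side telescopes, up to an error of order $\Pr(F_1)N^{-1/2}\log N$, to at most
$$\Psi(F_1,U_0,n_1)/n_1\le\Pr(F_1)\log|\mathcal Y|.$$
For large $N$, we conclude that $JR\,\pi(h)/3\le\pi(2^Jh)(1+\log|\mathcal Y|)$. This proves (12). ∎

**Proof of (ii).** It is enough to work under $\mu$. Choose $b>0$ with $b\chi\ge\log(2|\mathcal Y|)$, and put $N_T=\lceil e^{bT}\rceil$. Let $G_T$ be the event that the question is constant on $(T,N_T]$ and that $\Delta_n\le e^{-nR}$ for all $n\in[\sqrt{N_T},N_T]$.

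Let $T$ be large, and fix a history $y^T$. Consider the single-question procedure that always asks $\mathcal A_{T+1}(y^T)$ and, for $n>T$, uses the estimators $g_n(y^T,Y_{T+1}^n)$. Given $Z$ and this history, the adaptive procedure receives answers with the same law as this one until its next switch. Since $\Pr\{Y^T=y^T\mid Z\}\le1$, Lemma 4 gives
$$\Pr\{G_T,\ Y^T=y^T\}\le N_T^{-\chi}.$$
Summing over histories yields $\Pr(G_T)\le2^{-T}$. By the Borel–Cantelli lemma, almost surely only finitely many $G_T$ occur.

Hence, on the event that $\Delta_n\le e^{-nR}$ for all large $n$, the question changes within $(T,N_T]$ for every large $T$. Iterating $T\mapsto N_T$ gives $K(n)\ge\log^*n-O(1)$. ∎

## 5. Conclusion

For a moving target, changing the question is unnecessary when the deadline is known. Without a deadline, one question is governed by the test (2). Exponential resolution then requires order $\log n$ non-adaptive switches, with the exact trade-off of Theorem 3, or $\log^*n+O(1)$ adaptive ones.

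Our regions are random and our decoders search exhaustively, so explicit and efficient versions remain open. It would also be interesting to limit the number of distinct questions while allowing free switching among them.
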